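# On the Uniform Solvability of Parameter Estimation-Based Observers: A Threshold at the First Output Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimation-based observer (PEBO) integrates a function of the output $y\in\mathbb R^p$ in open loop and recovers the state through a time-varying left inverse. We ask whether the integrator can stay bounded while the left inverse stays continuous, both uniformly in time and in the state. We consider smooth plants evolving in a bounded set. If the state is a uniformly Lipschitz function of $(y,\dot y)$, such a PEBO always exists. It uses $4p$ integrators and a linear parameter estimator, and converges exponentially in the absence of noise. Its output injection is unbounded in time, which cannot be avoided in general. In contrast, there is an analytic plant whose state is a Lipschitz function of $(y,\dot y,\ddot y)$ and for which no PEBO, of any dimension, has both properties. This follows from a necessary and sufficient condition for a family of frequency-modulated signals.

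**Keywords:** nonlinear systems, observer design, PEBO, uniform injectivity, differential observability

## 1 Introduction

A PEBO is built on coordinates $z=\phi(x,t)$ whose derivative is a known function $\beta(y,t)$ of the output (Ortega et al., 2015). Integrating $\beta$ gives $z$ up to a constant vector $\theta$. One then estimates $\theta$ and applies a left inverse of $\phi$. The original designs rely on special structure, such as mechanical systems that can be made linear in the velocities. State-affine systems are treated by Ortega et al. (2021) and, with an algebraic observer, by Ortega et al. (2026).

A general existence theory was given by Yi, Fang and Ortega (2026). Under backward distinguishability they construct a transformation that is injective at each sufficiently large time. They also make the integrator bounded by letting $\beta$ decay exponentially, and point out in their Remark 4 that this weakens the effect of recent measurements.

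This raises the question of whether boundedness must be paid for by a deteriorating left inverse. The question matters because convergence of $\hat\theta$ need not give convergence of the state estimate when the left inverse deteriorates. Kazantzis–Kravaris–Luenberger (KKL) observers use stable filters and have no such conflict: under strong differential observability of any order, their transformation can be made uniformly injective (Andrieu and Praly, 2006, Theorem 2.9; Bernard and Andrieu, 2019). Known obstructions to linear immersions, such as those of Liu, Ozay and Sontag (2023), concern models without output injection.

We call a PEBO *uniform* if it has both properties. The table shows what can be guaranteed when the state is a uniformly Lipschitz function of $y,\dots,y^{(k)}$.

| | Uniform PEBO with bounded $\beta$ | Uniform PEBO | Bounded PEBO whose inverse has Lipschitz constant $O(e^{\varepsilon t})$, for any given $\varepsilon>0$ |
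|---|---|---|---|
| $k=0$ | always | always | always |
| $k=1$ | not always (Proposition 4) | **always** (Proposition 1) | always |
| $k\ge2$ | not always | **not always** (Corollary 1) | always (Proposition 2) |

Corollary 1 places no restriction on the dimension of $z$, or on how fast $\beta$ grows or oscillates. To our knowledge, this threshold has not been considered before.

*Organization.* Section 2 states the problem. Section 3 gives the constructions and Section 4 the obstructions. Section 5 discusses the results, Section 6 presents the counterexample for $k=2$, and Section 7 concludes.

*Notation.* $X(x,t;s)$ is the solution at time $s$ that passes through $x$ at time $t$. We write $D=\partial_t+L_f$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and identify $\mathbb C$ with $\mathbb R^2$. The closed ball of radius $r$ about the origin is $B_r$. A Schwartz function has *band* $a$ if its Fourier transform vanishes outside $[-a,a]$. The constant $C$ may change from line to line.

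## 2 Problem Formulation

Consider
$$\dot x=f(x,t),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p, \tag{1}$$
and let $\mathcal O_k=\operatorname{col}(h,Dh,\dots,D^kh)$.

**Assumption 1** (*Boundedness*). The state evolves in a bounded, forward invariant set $\mathcal X$. The maps $f,h$ are smooth. They and each of their derivatives are bounded, uniformly in $t\ge0$, on a fixed neighborhood of $\operatorname{cl}(\mathcal X)$.

**Assumption 2** (*Differential observability of order $k$*). There is $L_o$ such that
$$|x_a-x_b|\le L_o|\mathcal O_k(x_a,t)-\mathcal O_k(x_b,t)|\qquad\forall x_a,x_b\in\mathcal X,\ t\ge0 .$$

For an autonomous plant, Assumption 2 holds if $\mathcal O_k$ is an injective immersion on $\operatorname{cl}(\mathcal X)$. We multiply $f$ and $h$ by a cutoff equal to one near $\operatorname{cl}(\mathcal X)$, so that the bounds in Assumption 1 hold on all of $\mathbb R^n$.

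### 2.1 Background on PEBO

Let $\beta$ be continuous and $\phi$ be $C^1$ on a neighborhood of $\operatorname{cl}(\mathcal X)$ for $t\ge0$, both with values in $\mathbb R^{n_z}$. Suppose that
$$D\phi(x,t)=\beta(h(x),t),\qquad x\in\mathcal X,\ t\ge0. \tag{2}$$
The dynamic extension $\dot\zeta=\beta(y,t)$ then satisfies
$$z(t):=\phi(x(t),t)=\zeta(t)+\theta$$
with $\theta$ constant. If $\phi(\cdot,t)$ has a left inverse $\phi^{\mathtt L}(\cdot,t)$ on $\mathcal X$ for large $t$, we call $(\phi,\beta)$ a PEBO. The state estimate is $\hat x=\phi^{\mathtt L}(\zeta+\hat\theta,t)$.

### 2.2 The problem

A PEBO is *uniform* if it satisfies the following two conditions.

- **U1** (*Boundedness*). $\phi$ is bounded on $\mathcal X\times[0,\infty)$. In particular, $\zeta(t)-\zeta(0)$ is bounded uniformly in $t$ and $x(0)$.
- **U2** (*Uniform injectivity*). There is $t_\phi\ge0$ such that, for every $\epsilon>0$, some $\delta>0$ satisfies
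$$|\phi(x_a,t)-\phi(x_b,t)|\le\delta\ \Longrightarrow\ |x_a-x_b|\le\epsilon\qquad\forall x_a,x_b\in\mathcal X,\ t\ge t_\phi .$$

**Problem 1.** For which $k$ do Assumptions 1 and 2 guarantee a uniform PEBO?

**Remark 1.** For $k=0$, take $\phi=x$ and $\beta(y,t)=f(h^{\mathtt L}(y),t)$, where $h^{\mathtt L}$ is a Lipschitz left inverse of $h$ on $\mathcal X$. For $k\ge1$, a decaying injection does not suffice. If $\int_0^\infty\sup_{x\in\mathcal X}|\beta(h(x),t)|\,dt<\infty$, the maps $x(0)\mapsto z(t)$ are equicontinuous. Then U2 forces every trajectory to be Lyapunov stable in $\mathcal X$, which fails already for a rotor of unknown constant speed. ◁

## 3 Uniform Transformability

An integrator driven by a fast oscillation responds with an amplitude inversely proportional to the instantaneous frequency. This is the classical quasi-stationary principle of frequency modulation (Carson and Fry, 1937). We put $y$ in the phase, so that $\dot y$ appears in the amplitude.

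### 3.1 PDE solvability

**Lemma 1.** Let Assumption 1 hold. Fix $\gamma>0$, an integer $k\ge0$, and smooth $\sigma,u:\mathbb R^p\to\mathbb R$ such that $a:=(D+\gamma)(\sigma\circ h)$ has a positive lower bound. Define
$$a_0=\frac{u\circ h}{a},\qquad a_{r+1}=\frac ia(D-r\gamma)a_r .$$
Let $\omega(t)=\omega_0e^{\gamma t}$ with $\omega_0\ge1$, and $\beta(y,t)=i\omega\,u(y)e^{i\omega\sigma(y)}$. Then (2) has a $C^1$ solution on $\mathbb R^n\times[0,\infty)$ of the form
$$\phi=e^{i\omega\,\sigma\circ h}\Big(\sum_{r=0}^k\omega^{-r}a_r+E\Big),\qquad |E|+|\partial_xE|\le C\omega^{-k-1}, \tag{3}$$
where $C$ does not depend on $x$, $t$ or $\omega_0$.

*Proof.* Each $a_r$ is bounded, as is each of its derivatives. Let $L=\sup|\partial_xf|$ and choose $N\ge k+2$ with $(N-1)\gamma>L$. Put $\Psi=\omega\,\sigma\circ h$. Since $D\Psi=\omega a$,
$$D\big(e^{i\Psi}\omega^{-r}a_r\big)=ia\,e^{i\Psi}\big(\omega^{1-r}a_r-\omega^{-r}a_{r+1}\big).$$
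Hence $\phi_N=e^{i\Psi}\sum_{r=0}^N\omega^{-r}a_r$ satisfies
$$D\phi_N=\beta-\mathcal R,\qquad \mathcal R=ia\,e^{i\Psi}\omega^{-N}a_{N+1}.$$

We have $|\mathcal R|\le C\omega^{-N}$ and $|\partial_x\mathcal R|\le C\omega^{1-N}$. For $s\ge t$, the derivatives of $X(x,t;s)$ in $x$ and $t$ are bounded by $Ce^{L(s-t)}$. By the choice of $N$,
$$Q(x,t)=\int_t^\infty\mathcal R(X(x,t;s),s)\,ds$$
is $C^1$, with $|Q|\le C\omega^{-N}$, $|\partial_xQ|\le C\omega^{1-N}$ and $DQ=-\mathcal R$. Thus $\phi=\phi_N-Q$ solves (2), and
$$E=\sum_{r=k+1}^N\omega^{-r}a_r-e^{-i\Psi}Q$$
satisfies the bound in (3). □

### 3.2 Left invertibility and parameter estimation

**Proposition 1.** Let Assumptions 1 and 2 hold with $k=1$, and fix $\gamma>0$. For $c$ large enough, and then $\omega_0$ large enough, the injection
$$\beta_{j\ell}(y,t)=i\omega_\ell\,e^{i\omega_\ell(y_j+c)},\qquad\omega_\ell=\omega_0e^{\ell\gamma t},\qquad 1\le j\le p,\quad\ell=1,2, \tag{4}$$
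yields a uniform PEBO with $n_z=4p$ and $t_\phi=0$. Its left inverse can be chosen Lipschitz on $\mathbb R^{4p}$, uniformly in $t$. Moreover, the estimator
$$\dot{\hat\theta}=-2\gamma(\hat\theta+\zeta) \tag{5}$$
gives, for all $x(0)\in\mathcal X$, $\zeta(0)$ and $\hat\theta(0)$,
$$|\hat\theta(t)-\theta|+|\hat x(t)-x(t)|\le C\big(1+|\hat\theta(0)-\theta|\big)e^{-\gamma t}.$$

*Proof.* 1) Choose $c$ such that
$$A_{j\ell}:=Dh_j+\ell\gamma(h_j+c)\ge1 .$$
Apply Lemma 1 with $k=0$, $u=1$, $\sigma=y_j+c$, and $\ell\gamma$ in place of $\gamma$. It gives
$$\phi_{j\ell}=e^{i\omega_\ell(h_j+c)}\big(A_{j\ell}^{-1}+E_{j\ell}\big),\qquad|E_{j\ell}|+|\partial_xE_{j\ell}|\le C/\omega_\ell .$$
This proves U1.

2) For large $\omega_0$ we have $|A_{j\ell}E_{j\ell}|\le1/2$. Then $|\phi_{j\ell}|\ge1/(2\sup A_{j\ell})$, and
$$\frac1{|\phi_{j\ell}|}=\frac{A_{j\ell}}{|1+A_{j\ell}E_{j\ell}|}=A_{j\ell}+\tilde E_{j\ell},\qquad|\tilde E_{j\ell}|+|\partial_x\tilde E_{j\ell}|\le C/\omega_\ell . \tag{6}$$
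The vector $(A_{j\ell})$ is a fixed invertible affine function of $\mathcal O_1$. Writing $\Delta$ for the difference of the values at $x_a$ and $x_b$, we obtain
$$|\Delta\mathcal O_1|\le C|\Delta\phi|+C\omega_0^{-1}e^{-\gamma t}|\Delta x|, \tag{7}$$
with $C$ independent of $\omega_0$. So far Assumption 2 has not been used. It now gives $|\Delta x|\le2L_oC|\Delta\phi|$ when $\omega_0\ge2L_oC$. This proves U2. Kirszbraun's theorem extends each left inverse to $\mathbb R^{4p}$ with the same Lipschitz constant.

3) Along a trajectory, define
$$\mu_{j\ell}=\frac{e^{i\omega_\ell(y_j+c)}}{i\omega_\ell A_{j\ell}^2}.$$
Both $\mu$ and $\dot\mu-z$ are $O(e^{-\gamma t})$. By (5), the vector $\eta=\hat\theta-\theta+2\gamma\mu$ satisfies
$$\dot\eta=-2\gamma\eta+4\gamma^2\mu+2\gamma(\dot\mu-z)=-2\gamma\eta+O(e^{-\gamma t}).$$
This gives the bound on $\hat\theta-\theta$. Finally, $|\hat x-x|\le C|\hat\theta-\theta|$ by step 2. □

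Proposition 1 applies to every mechanical system with measured position that satisfies Assumption 1. No structural condition on the inertia matrix is needed.

For higher orders, we combine Lemma 1 with the Vandermonde argument used for high-gain KKL observers by Andrieu and Praly (2006).

**Proposition 2.** Let Assumptions 1 and 2 hold for some $k$. For every $\gamma>0$ there is a PEBO with $n_z=2p(k+1)$ that satisfies U1 and
$$|x_a-x_b|\le Ce^{k\gamma t}|\phi(x_a,t)-\phi(x_b,t)|\qquad\forall x_a,x_b\in\mathcal X,\ t\ge0 .$$

*Proof.* Apply Lemma 1 with $u=y_j$ and $\sigma\equiv\ell$, for $\ell=1,\dots,k+1$. Then
$$e^{-i\ell\omega}\phi_{j\ell}=\sum_{r=0}^k(\ell\gamma)^{-r-1}(i/\omega)^r\eta_{jr}+E_{j\ell},$$
where $\eta_{j0}=h_j$ and $\eta_{j,r+1}=(D-r\gamma)\eta_{jr}$. In particular, U1 holds. The matrix $[(\ell\gamma)^{-r-1}]_{\ell,r}$ is invertible, so
$$\omega^{-r}|\Delta\eta_{jr}|\le C\big(|\Delta\phi|+\omega^{-k-1}|\Delta x|\big).$$
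Since $(\eta_{jr})$ is a fixed invertible linear function of $\mathcal O_k$, Assumption 2 gives $|\Delta x|\le C\omega^k|\Delta\phi|+C\omega^{-1}|\Delta x|$. Take $\omega_0\ge\max\{1,2C\}$. □

## 4 Obstructions to Uniform Transformability

The plants in this section have measured angles $q\in\mathbb T^d$ and a hidden angle $\alpha$ that rotates at an unknown constant rate $\nu$. The output is always $y=(e^{iq_1},\dots,e^{iq_d})$.

To write these plants in the form (1), we represent $q_j$ by the point $e^{iq_j}$ of the plane and $(\alpha,\nu)$ by the point $(2+\nu)e^{i\alpha}$. The dynamics are extended by keeping all radii constant. The compact sets $\mathcal X$ below therefore have arbitrarily small invariant open neighborhoods, and the negative results hold on these as well.

### 4.1 A necessary and sufficient condition

Consider $d$ carriers of unknown frequencies $b\in\mathbb R^d$, modulated by a common oscillator:
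$$\dot q=b+g(\alpha,\nu),\qquad\dot\alpha=\nu,\qquad\dot b=0,\qquad\dot\nu=0. \tag{8}$$
The set $\mathcal X$ is defined by $|b|\le R$ and $\nu\in[\nu_1,\nu_2]$, where $0<\nu_1<\nu_2$.

**Condition 1.** The map $g$ is smooth, and each $g(\cdot,\nu)$ is an $\mathbb R^d$-valued trigonometric polynomial of degree at most $n_g$ with zero mean. The components of $g(\cdot,\nu_1)$ are linearly independent, and $R>n_g\nu_1$.

**Proposition 3.** Under Condition 1, the system (8) admits a uniform PEBO if and only if $g(\cdot,\nu)$ is injective on $\mathbb T$ for every $\nu\in[\nu_1,\nu_2]$.

If injectivity fails, then for every solution $(\phi,\beta)$ of (2) satisfying U1 there are times $t_K\to\infty$ and states $x_K,x_K'\in\mathcal X$ such that
$$h(x_K)=h(x_K'),\qquad\phi(x_K,t_K)-\phi(x_K',t_K)\to0,\qquad\liminf_{K\to\infty}|x_K-x_K'|>0. \tag{9}$$

*Proof of sufficiency.* To the transformation associated with (4), append the coordinates $X(x,t;0)$. They solve (2) with $\beta=0$, are bounded, and determine $b$ and $\nu$ in a Lipschitz way. By hypothesis, $x\mapsto(\mathcal O_1(x),b,\nu)$ is injective on the compact set $\mathcal X$, so its inverse is uniformly continuous.

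Given $\epsilon>0$, estimate (7) therefore yields the implication in U2 for all $t\ge T$, if $T$ is large and $\delta$ is small. On $[0,T]$ it follows, after decreasing $\delta$, from the appended coordinates and the continuity of the flow. □

Necessity and (9) are proved in Appendix A. Applying them to the plant of Section 6 completes the answer to Problem 1.

**Corollary 1.** There is an autonomous analytic plant that satisfies Assumptions 1 and 2 with $k=2$ and admits no uniform PEBO.

### 4.2 Necessity of unbounded injections

Consider a unicycle on the two-dimensional torus:
$$\dot q=(2+\nu)(\cos\alpha,\sin\alpha),\qquad\dot\alpha=\nu,\qquad\dot\nu=0,\qquad\nu\in[-1,1]. \tag{10}$$
It satisfies Assumption 2 with $k=1$, so it has a uniform PEBO.

**Proposition 4.** Every uniform PEBO for (10) satisfies
$$\sup_{t\ge0}\operatorname{diam}\beta(h(\mathcal X),t)=\infty .$$
Thus $\beta$ is neither bounded nor Lipschitz in $y$ uniformly in time.

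*Proof.* Suppose that the supremum is finite. Let $\beta_m(t)$, $m\in\mathbb Z^2$, be the Fourier coefficients of $\beta$ in $q$, extended by zero to $t<0$. Then $\sum_{m\ne0}|\beta_m(t)|^2\le C$.

1) Fix $m\ne0$ and put
$$P(t,\lambda)=\int_0^t\beta_m(s)e^{i\lambda s}\,ds .$$
We claim that $P$ is bounded in $t$, locally uniformly in $\lambda\in\mathbb R$. Taking the $m$th Fourier coefficient of $z(t)-z(0)$ in $q(0)$ and using U1 gives
$$\Big|\int_0^t\beta_m(s)e^{im\cdot q(s)}\,ds\Big|\le C$$
on all trajectories. The straight lines, for which $\nu=0$, bound $P$ for $|\lambda|\le2|m|$.

For $\nu\ne0$ we have $m\cdot q(s)=\text{const}+\xi\sin(a+\nu s)$, where $\xi=|m|(2+\nu)/\nu$ and $a$ is arbitrary. Taking the $j$th Fourier coefficient in $a$ gives
$$|J_j(\xi)|\,|P(t,j\nu)|\le C,$$
where $J_j$ is the Bessel function. Given $|\lambda|\ge2|m|$, choose $j\in\mathbb Z$ such that $\nu=\lambda/j\in(-1,0)$. Then $0<|\xi|<|j|$, and $J_j$ has no zero in this range (Watson, 1944, §15.3). Varying $\nu$ slightly proves the claim.

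If $\varphi$ is a Schwartz function of finite band, the claim, Plancherel's theorem and Fatou's lemma give $\varphi*\beta_m\in L^2(\mathbb R)$. This function is uniformly continuous, so it tends to zero. Such $\varphi$ are dense in $L^1$. Hence $\beta_m(t+\cdot)\to0$ weak-$*$ in $L^\infty$ as $t\to\infty$.

2) Let $\mathbb P$ be the normalized Lebesgue measure in $(q,\alpha,\nu)$, which is invariant under (10). For fixed $\tau>0$, orthogonality and invariance give
$$\Big\|z(t+\tau)-z(t)-\int_t^{t+\tau}\beta_0\Big\|_{L^2(\mathbb P)}^2=\sum_{m\ne0}\Big\|\int_0^\tau\beta_m(t+s)e^{im\cdot q(s)}ds\Big\|_{L^2(\mathbb P)}^2 . \tag{11}$$
Each term tends to zero by step 1 and dominated convergence. By Young's inequality, the $m$th term is also at most $\epsilon_m\int_t^{t+\tau}|\beta_m|^2$, where
$$\epsilon_m=\int_{-\tau}^\tau\Big|\int e^{im\cdot(q(s)-q(0))}\,d\mathbb P\Big|\,ds .$$
The average of the exponential over $\alpha(0)$ is $J_0(|m|\,|q(s)-q(0)|)$. The displacement, measured in $\mathbb R^2$, is nonzero for almost all $(s,\nu)$. Hence $\epsilon_m\to0$ as $|m|\to\infty$. The tails of the sum are thus uniformly small, and (11) tends to zero as $t\to\infty$.

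3) By U2, choose $\delta$ such that $|z_a-z_b|\le\delta$ forces the two headings to be within one radian. Cover the range of $\phi$ by $N$ balls of diameter $\delta/3$, and fix an integer $L>2N$. For large $t$, step 2 gives a set of trajectories of measure at least $1/2$ on which
$$\Big|z(t+j)-z(t)-\int_t^{t+j}\beta_0\Big|\le\delta/3,\qquad j=1,\dots,L .$$
On a subset of measure at least $1/(2N)$, the value $z(t)$ lies in a single ball.

Any two trajectories of this subset have headings within one radian at times $t,t+1,\dots,t+L$. Their heading difference changes by $\nu_a-\nu_b\in[-2,2]$ at each step, so a lift that starts in $[-1,1]$ stays there. Therefore $|\nu_a-\nu_b|\le2/L$. The subset then has measure at most $1/L<1/(2N)$, a contradiction. □

## 5 Discussion

**D1** The threshold reflects a scaling used in Appendix A. When $\zeta$ is bounded, the $m$th harmonic of $\beta$ contributes a convergent term and a term that depends on a time window of length about $1/|m|$. Over this window, a change of velocity shifts the phase $m\cdot q$ by order one. A change of acceleration shifts it only by $O(1/|m|)$, and each fixed harmonic eventually dies out.

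**D2** Yi, Fang and Ortega (2026, Remark 5) show that the KKL transformation $T$ and the PEBO transformation $e^{-At}T$ have the same injectivity property at every finite time. Corollary 1 separates the two methods on an infinite horizon, since its plant has a bounded, uniformly injective KKL transformation (Andrieu and Praly, 2006, Theorem 2.9).

**D3** The states in (9) have equal outputs. The obstruction therefore persists if the left inverse may also use $y$, as in Ortega et al. (2015). It also covers the form $\dot z=A(t)z+\beta(y,t)$ whenever a fundamental matrix and its inverse are bounded, because multiplying $z$ by that inverse gives (2).

**D4** The design (4)–(5) can be run without computing the flow. By (6),
$$|\zeta_{j\ell}+\hat\theta_{j\ell}|^{-1}-\dot y_j-\ell\gamma(y_j+c)\to0$$
exponentially, so a Lipschitz left inverse of $\mathcal O_1$ suffices to recover $x$ asymptotically. However, the injection gain grows exponentially, and we claim no robustness to measurement noise.

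## 6 Example

The simplest case of Proposition 3 is the scalar signal $\dot q=b+\cos\alpha$ with $R>\nu_1$. It has no uniform PEBO, because the cosine is not injective. Its state is recovered from three output derivatives.

To prove Corollary 1, take $d=2$, $R=12$, $\nu\in[11/2,6]$, and
$$g(\alpha,\nu)=\begin{bmatrix}\sin\alpha\\(\sin\alpha-\varrho)\cos\alpha\end{bmatrix},\qquad\varrho=\nu-5 .$$
Condition 1 holds with $n_g=2$. At $\nu=11/2$, both $\alpha=\pi/6$ and $\alpha=5\pi/6$ give $g=(1/2,0)$. By Proposition 3, there is no uniform PEBO.

It remains to verify Assumption 2 with $k=2$. Write $s=\sin\alpha$ and $c=\cos\alpha$. Then
$$\ddot q_1=\nu c,\qquad\ddot q_2=\nu(2c^2-1+\varrho s),$$
and
$$\det\frac{\partial\ddot q}{\partial(\alpha,\nu)}=-\nu\Pi,\qquad\Pi=\nu s^2-s(1+2c^2)+\varrho\ge\tfrac{11}2s^2-3|s|+\tfrac12>0 .$$
Thus $(\alpha,\nu)\mapsto\ddot q$ is an immersion.

To see that it is injective, fix $\ddot q_1$. Its level set consists of the two branches
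$$c=\ddot q_1/\nu,\qquad s=\pm\sqrt{1-c^2},\qquad\max\{11/2,|\ddot q_1|\}=:\nu_0\le\nu\le6 .$$
Along them, $d\ddot q_2/d\nu=\Pi/s$ for $\nu>\nu_0$. So $\ddot q_2$ increases strictly on the positive branch and decreases strictly on the negative one. At $\nu_0$, the value on the positive branch exceeds the other by $2\nu\varrho|s|$, which vanishes only if the branches meet. This proves injectivity.

Since $b=\dot q-g(\alpha,\nu)$, the map $\mathcal O_2$ is an injective immersion on $\mathcal X$. Corollary 1 follows. □

## 7 Conclusion

Under Assumption 1, differential observability of order $k$ guarantees a uniform PEBO exactly when $k\le1$. It guarantees one with bounded injection exactly when $k=0$. Two questions remain open.

- **P1** Our obstructions concern explicit families. We do not know whether failure is generic in some open class of plants of order $k\ge2$.
- **P2** For the plant of Section 6 and under U1, the Lipschitz constant of $\phi^{\mathtt L}(\cdot,t)$ cannot stay bounded, but it can be $O(e^{\varepsilon t})$. Its optimal growth is unknown.

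## Appendix A. Proof of Necessity in Proposition 3

We split a bounded integral into a convergent part and a local part. Related decompositions appear in sequential Livšic theory (Backes, Dragičević and Hafouta, 2025). Here the splitting comes from averaging over $b$, in the spirit of the velocity averaging lemmas of Golse et al. (1988).

**Setting.** Let $(\phi,\beta)$ solve (2) and satisfy U1. Regard $\beta$ as a function of $(q,s)$, equal to zero for $s<0$, with Fourier coefficients $\beta_m(s)$, $m\in\mathbb Z^d$. For $w=(a,\nu)\in W:=\mathbb T\times[\nu_1,\nu_2]$, the trajectories with $\alpha(0)=a$ are
$$q(s)=q_0+bs+G_w(s),\qquad G_w(s)=\int_0^sg(a+\nu\tau,\nu)\,d\tau .$$
Since $g$ has zero mean, $G_w$ and each of its derivatives are bounded uniformly in $w$.

By U1, $U(t)=\int_0^t\beta(q(s),s)\,ds$ is bounded by some $M$ on all trajectories. Its Fourier coefficients in $q_0$ are
$$U_m(t,b,w)=\int_0^tF_m(s)e^{i(m\cdot b)s}\,ds,\qquad F_m=\beta_me^{im\cdot G_w},$$
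and Parseval's identity gives
$$\sum_m|U_m(t,b,w)|^2\le M^2\qquad\forall t\in\mathbb R,\ b\in B_R,\ w\in W. \tag{12}$$
Although $F_m$ may grow arbitrarily fast, it has a bounded primitive. It therefore defines a tempered distribution through the improper integrals
$$\int\varphi F_m=-\int\varphi'(s)\,U_m(s,0,w)\,ds. \tag{13}$$
All integrals against $F_m$ or $\beta_m$ are understood in this sense.

Fix $\kappa$ with $n_g\nu_1<3\kappa<R$, and a Schwartz function $\psi$ of band $\kappa$ with $\int\psi=1$. Write $\psi_\Lambda(s)=\Lambda\psi(\Lambda s)$. For an integer $K\ge1$ and $m\ne0$, set $\Lambda_m=\max\{|m|,K\}$. Using convolution in time, decompose $U_m=V_m+Y_m+Z_m$, where
$$V_m=\psi_{|m|}*U_m,\qquad Y_m=(\psi_{\Lambda_m}-\psi_{|m|})*U_m,\qquad Z_m=U_m-\psi_{\Lambda_m}*U_m .$$
Let $\mathcal H$ be the separable Hilbert space of sequences $v=(v_m(b))_{m\ne0}$ with
$$\|v\|^2=\sum_{m\neq 0}\int_{B_{2\kappa}}|v_m|^2\,db .$$

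Suppose that $g(\alpha_a,\nu_*)=g(\alpha_b,\nu_*)$ with $\alpha_a\ne\alpha_b$ in $\mathbb T$, and fix $K$. The constants $C$ and $C_0$ below do not depend on $K$.

**(i) Choice of trajectories.** Let $v$ range over a countable dense subset of $\mathcal H$ and $T$ over $\mathbb N$. By Lemma 2 in Appendix B, the sets
$$\{w\in W:\ \|V(t,\cdot,w)-v\|\le1/K\ \ \forall t\ge T\} \tag{14}$$
cover $W$. They are closed, by Fatou's lemma and the continuity of each $V_m$ in $w$. By Baire's theorem, one of them contains $\{a\}\times J$, where $J$ is a nonempty open interval within distance $1/K$ of $\nu_*$. Fix this set.

For every sufficiently large $t_*$, there are $\nu,\nu'\in J$ with
$$a+\nu t_*=\alpha_a,\qquad a+\nu't_*=\alpha_b\pmod{2\pi}.$$
Put $w=(a,\nu)$, $w'=(a,\nu')$ and $I=[t_*,t_*+1/K]$. For $t\in I$ and $b\in B_\kappa$, define
$$b'=b+\frac{G_w(t)-G_{w'}(t)}t .$$
For large $t_*$ we have $|b'-b|\le C/t_*\le\min\{\kappa,1/K\}$.

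We compare the trajectories $(q_0,b,w)$ and $(q_0,b',w')$. Their initial states are $O(1/K)$ apart. Their phase difference
$$e(s)=(b'-b)s+G_{w'}(s)-G_w(s)$$
satisfies
$$e(t)=0,\qquad|\dot e(t)|\le C_0/K. \tag{15}$$
The second bound holds because, at time $t$, the two pairs $(\alpha,\nu)$ are within $O(1/K)$ of $(\alpha_a,\nu_*)$ and $(\alpha_b,\nu_*)$.

**(ii) Estimates.** Write $\Delta U_m=U_m(t,b',w')-U_m(t,b,w)$, and similarly for $V,Y,Z$. Use the norm
$$\|u\|_*^2=K\int_I\int_{B_\kappa}\sum_{m\ne0}|u_m|^2\,db\,dt .$$
Here $o(1)$ refers to $t_*\to\infty$ with $K$ fixed.

First, both $w$ and $w'$ belong to (14), and $b'-b$ is a small shift independent of $b$. Continuity of translations in $L^2$, applied to the fixed element $v$, gives
$$\|\Delta V\|_*\le2/K+o(1).$$

Second, $Y_m=0$ for $|m|\ge K$. For the finitely many other $m$, the function $\psi_K-\psi_{|m|}$ has zero integral, and hence a Schwartz primitive $\Upsilon_m$. Then
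$$Y_m(t)=\int\varphi(s-t)\beta_m(s)\,ds,\qquad\varphi(\tau)=\Upsilon_m(-\tau)\,e^{im\cdot(b(t+\tau)+G_w(t+\tau))}.$$
As $(t,b,w)$ varies, these $\varphi$ stay in a bounded subset of the Schwartz space. Lemma 3 gives $\|\Delta Y\|_*=o(1)$.

Third, apply Lemma 4, using (15). For fixed $\tau$, all the intervals $I-\tau/\Lambda_m$ lie in one interval of length $(1+2|\tau|)/K$. Hence (12) yields
$$\|\Delta Z\|_*^2\le\frac{CM^2}{K^2}\int\frac{1+2|\tau|}{(1+|\tau|)^3}\,d\tau\le\frac C{K^2}.$$

**(iii) Conclusion.** Choose $t_*\ge K$ so large that $\|\Delta U\|_*\le C/K$. The coefficient $U_0$ is the same for all trajectories. By Parseval's identity in $q_0$, there is a point $(t,b,q_0)\in I\times B_\kappa\times\mathbb T^d$ at which the two values of $U(t)$ differ by at most $C/K$.

Call this time $t_K$, and let $x_K,x_K'$ be the two states at $t_K$. Their outputs are equal by (15). Since $z(t)=\phi(x(0),0)+U(t)$ and the initial states are $O(1/K)$ apart,
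$$\phi(x_K,t_K)-\phi(x_K',t_K)\to0\qquad(K\to\infty).$$
Their hidden angles tend to $\alpha_a$ and $\alpha_b$. This proves (9), which excludes U2. □

## Appendix B. Auxiliary Lemmata

We use the setting of Appendix A.

**Lemma 2.** Fix $w\in W$.

- (a) If $m\ne0$ and $\varphi$ has band $3\kappa$, then $\int\varphi(s-t)F_m(s)\,ds\to0$ as $t\to\infty$.
- (b) $V(t,\cdot,w)$ belongs to $\mathcal H$ and converges in $\mathcal H$ as $t\to\infty$.

*Proof.* Take $R'\in(3\kappa,R)$ and an even Schwartz function $\chi$ of band $R'$ whose Fourier transform equals one on $[-3\kappa,3\kappa]$. Put $f_m=\chi_{|m|}*F_m$, where $\chi_\Lambda(s)=\Lambda\chi(\Lambda s)$.

The image of Lebesgue measure on $B_R$ under $b\mapsto m\cdot b$ has density at most $C/|m|$. On $[-R'|m|,R'|m|]$ the density is at least $1/(C|m|)$. The lower bound and Plancherel's theorem give, for every $T>0$,
$$\frac1{|m|}\big\|\chi_{|m|}*(F_m\mathbf 1_{[0,T]})\big\|_{L^2}^2\le C\int_{B_R}|U_m(T,b,w)|^2\,db .$$
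As $T\to\infty$, the convolutions converge pointwise to $f_m$. Summing over $m$ and using (12) and Fatou's lemma, we get
$$\sum_{m\ne0}|m|^{-1}\|f_m\|_{L^2}^2\le CM^2. \tag{16}$$

If $\varphi$ has band $3\kappa|m|$, then $\chi_{|m|}*\varphi=\varphi$, and so $\int\varphi F_m=\int\varphi f_m$. Since $f_m\in L^2$ and $|m|\ge1$, this proves (a).

For $t<t'$, let $H_m(s)=\int_t^{t'}\psi_{|m|}(\tau-s)\,d\tau$. Integration by parts gives
$$V_m(t')-V_m(t)=\int H_m(s)e^{i(m\cdot b)s}F_m(s)\,ds .$$
For $b\in B_{2\kappa}$ the test function has band $3\kappa|m|$, so $F_m$ may be replaced by $f_m$. The upper bound on the density and Plancherel's theorem then give
$$\|V(t')-V(t)\|^2\le C\sum_{m\ne0}\frac1{|m|}\int\Big(\int_{|m|(t-s)}^\infty|\psi|\Big)^2|f_m(s)|^2\,ds .$$
By (16), the right side is bounded. Since each $V_m(t)\to0$ as $t\to-\infty$, Fatou's lemma shows that $V(t')\in\mathcal H$. As $t\to+\infty$, the right side tends to zero by dominated convergence. This proves (b). □

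**Lemma 3.** For each $m\ne0$,
$$\int\varphi(s-t)\beta_m(s)\,ds\to0\qquad(t\to\infty),$$
uniformly for $\varphi$ in any bounded subset of the Schwartz space.

*Proof.* Since $\beta_m=e^{-im\cdot G_w}F_m$, formula (13) bounds the integral by $C_m(\|\varphi\|_{L^1}+\|\varphi'\|_{L^1})$, uniformly in $t$. In this norm, bounded subsets of the Schwartz space are precompact, and functions of finite band are dense. It thus suffices to treat a single $\varphi$ of finite band.

Let $\Gamma$ be a periodic primitive of $g(\cdot,\nu_1)/\nu_1$, and expand
$$e^{im\cdot\Gamma(\alpha)}=\sum_jc_je^{ij\alpha}.$$
By Condition 1, $m\cdot g(\alpha,\nu_1)=\sum_{|l|\le N}g_le^{il\alpha}$ with $1\le N\le n_g$ and $g_{\pm N}\ne0$. Differentiating the expansion gives
$$j\nu_1c_j=\sum_{|l|\le N}g_lc_{j-l}.$$
This recurrence can be solved in both directions. If $2N$ consecutive coefficients vanished, all would vanish, which is impossible. Since $2N\nu_1<6\kappa$, the intervals $j\nu_1+(-3\kappa,3\kappa)$ with $c_j\ne0$ cover $\mathbb R$. By a partition of unity in frequency, we may assume that
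$$\varphi(s)=e^{ij\nu_1s}\varphi_0(s),$$
where $c_j\ne0$ and $\varphi_0$ has band $3\kappa$.

For $w=(a,\nu_1)$ we have $G_w(s)=\Gamma(a+\nu_1s)-\Gamma(a)$. Lemma 2(a) gives
$$\int\varphi_0(s-t)\beta_m(s)e^{im\cdot\Gamma(a+\nu_1s)}\,ds\to0$$
for every $a$. By (12) and (13), this expression is bounded uniformly in $(a,t)$, and for fixed $t$ the improper integral converges uniformly in $a$. We may therefore take its $j$th Fourier coefficient in $a$ under the integral, and obtain
$$c_j\int\varphi_0(s-t)e^{ij\nu_1s}\beta_m(s)\,ds\to0 .$$
Multiplying by $e^{-ij\nu_1t}/c_j$ completes the proof. □

**Lemma 4.** If $(b,w)$ and $(b',w')$ satisfy (15) at time $t$, then for every $m\ne0$,
$$|Z_m(t,b',w')-Z_m(t,b,w)|^2\le\frac C{K^2}\int\frac{|U_m(t-\tau/\Lambda_m,b,w)|^2}{(1+|\tau|)^3}\,d\tau,$$
where $C$ depends only on $C_0$, $\psi$ and the plant.

*Proof.* Write $\Lambda=\Lambda_m$ and
$$S(\tau)=\mathbf 1_{\{\tau>0\}}-\int_{-\infty}^\tau\psi .$$
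This function decays rapidly, has a unit jump at zero, and has derivative $-\psi$ elsewhere. Therefore
$$Z_m(t)=\int S(\Lambda(t-s))\,\partial_sU_m(s)\,ds .$$
Replacing $(b,w)$ by $(b',w')$ multiplies $\partial_sU_m$ by $\exp(im\cdot e(s))$. The difference to be estimated is thus $\int\Xi\,\partial_sU_m(s,b,w)\,ds$, where
$$\Xi(s)=S(\Lambda(t-s))\big(\exp(im\cdot e(s))-1\big).$$
Since $e(t)=0$, the function $\Xi$ is continuous and piecewise smooth. The difference therefore equals $-\int\Xi'(s)\,U_m(s,b,w)\,ds$.

Put $\tau=\Lambda(t-s)$. From (15), $|\ddot e|\le C$ and $\Lambda\ge K$, we get
$$|\dot e(s)|\le\frac{C(1+|\tau|)}K,\qquad|e(s)|\le\frac{C(1+|\tau|)^2}{K\Lambda}.$$
As $|m|\le\Lambda$, it follows that
$$|\Xi'(s)|\le|m|\big(\Lambda|\psi(\tau)||e(s)|+|S(\tau)||\dot e(s)|\big)\le\frac{C\Lambda}{K(1+|\tau|)^3}.$$
Changing the variable to $\tau$ and applying the Cauchy–Schwarz inequality gives the claim. □
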